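\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Cp}{C_{\mathrm{pred}}}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Online Nonstochastic Prediction without a Model:\\
Optimal Regret via Pole Aggregation and Learned Hints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

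\begin{abstract}
We consider predicting the outputs of a marginally stable linear system with hidden state
and bounded adversarial disturbances, with regret measured against the best Luenberger
predictor in hindsight. Pai and Zheng recently obtained $O(\log^2T)$ regret when the system
is known or has real spectrum, and left unknown systems with complex marginal eigenvalues
open. We remove both the restriction and one logarithm. We give a polynomial-time algorithm
that is told only the horizon $T$ and has $O(\log T)$ regret on every observable, marginally
stable system. The coefficient of $\log T$ is polynomial in all problem parameters,
including the Jordan block size. A variant with a larger running time has regret
$O(\min\{n,\log T\}\log T)$ in state dimension $n$, and we prove a lower bound of the same
order for known systems. This determines the minimax regret jointly in $n$ and $T$. The
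algorithm aggregates least squares predictors with different pole locations, and centers
them on a hint computed from the minimum-norm filter consistent with the past.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider one-step-ahead prediction for the linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
where $x_t\in\R^n$ is hidden, $y_t\in\R^p$ is measured, and the disturbances are bounded but
otherwise arbitrary. The spectral radius is only required to satisfy $\rho(A)\le1$. This
includes integrators and undamped oscillators, whose outputs may be as large as $t^r$ when
$A$ has a Jordan block of size $r$.

Without a noise model, no observer gain is optimal in advance. Pai and Zheng~\cite{pz}
therefore proposed measuring regret against the stabilizing Luenberger predictor that does
best on the realized trajectory. Their algorithm, finite-memory predictive online least
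squares (FM-POLS), regresses $y_t$ on $H=\Theta(\log T)$ past outputs with the help of a
\emph{hint} $\tilde y_t$. Their main theorem~\cite[Thm.~2]{pz} bounds its regret by
$O(\Delta_{\max}^2\log^2T)$, where $\Delta_{\max}=\max_t\|y_t-\tilde y_t\|$. They bound
$\Delta_{\max}$ when $(A,C)$ is known, and also when $A$ is unknown but has real spectrum,
in which case the bound is exponential in $r$.

Two gaps remain. An unknown oscillator is not covered, and \cite{pz} states the model-free
problem for complex marginal eigenvalues as open. Also, the benchmark has only $np$
parameters, which suggests that $\log^2T$ is not the true rate. We therefore ask:
\emph{What is the optimal regret against Luenberger predictors, and can it be attained on
all marginally stable systems without knowing the model?}

\paragraph{Our Contribution.}
We show that the optimal regret is of order $\min\{n,\log T\}\log T$, with or without the
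model; see Table~\ref{tab:compare}. There are three parts.

\emph{One logarithm fewer.} Our algorithm, \emph{Multi-Pole POLS} (MP-POLS), replaces the
memory length $H$ in the bound of~\cite{pz} by a quantity that stays bounded as $T$ grows
(Theorem~\ref{thm:main}). It also asks less of the hints: residuals above a threshold are
charged once, additively, and are not multiplied by $\log T$.

\emph{A hint for every spectrum.} We learn the hint from data by a convex program with no
tuning parameters. Its residuals stay below a polynomial threshold, up to an excess of
bounded total energy (Theorem~\ref{thm:hint}). This gives model-free $O(\log T)$ regret for
arbitrary eigenvalues in the closed unit disk and arbitrary Jordan structure
(Corollary~\ref{cor:free}), which settles the open problem of~\cite{pz}.

\emph{Lower bounds.} Regret $\Omega(\min\{n,\log T\}\log T)$ is unavoidable even for a known
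system (Theorem~\ref{thm:lower}). Without the model, an additive term exponential in $r$ is
necessary, and $\rho(A)\le1$ cannot be relaxed to $\rho(A)\le1+\varepsilon$
(Propositions~\ref{prop:exp} and~\ref{prop:unstable}).

\begin{table}[t]
\centering\small
\caption{Regret under bounded adversarial noise. Parameters other than $n$ and $T$ are held
fixed; the first row shows only the dependence on $T$.}\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Model & Spectrum & Regret\\
\midrule
\cite[Thm.~4.2]{ghai}, for $y_t=x_t$ & unknown & any & $\tilde O(T^{(2r+1)/(2r+2)})$\\
\cite[Cor.~1]{pz} & known & any & $O(\log^2T)$\\
\cite[Thms.~2 and 4]{pz} & unknown & real & $O(n^2\log^2T)$\\
\midrule
Corollary~\ref{cor:free}, polynomial time & unknown & any & $O(\min\{n^2,\log T\}\log T)$\\
Corollary~\ref{cor:free}, tuned & unknown & any & $O(\min\{n,\log T\}\log T)$\\
Theorem~\ref{thm:lower} & known & & $\Omega(\min\{n,\log T\}\log T)$\\
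\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
The closest work is~\cite{pz}, from which we take the problem and the use of hints for LDS
prediction. Earlier, Ghai et al.~\cite{ghai} proved sublinear regret under adversarial noise
when the state is observed. Under stochastic noise, least squares has polylogarithmic regret
against the Kalman filter~\cite{ghai,tsiamis}. Two recent papers treat complex spectra with
polylogarithmic cumulative loss~\cite{marsden,ranmilo}. Both assume noiseless input--output
data and bounded outputs, so they do not apply to~\eqref{eq:lds}.

\emph{Online Regression and Aggregation.} POLS is the Vovk--Azoury--Warmuth
forecaster~\cite{vovk,azoury} with hints, as in Jacobsen and Cutkosky~\cite{jacobsen}.
Exponential weights for the square loss is standard~\cite{cbl}, adaptive clipping appears
in~\cite{gerchinovitz,jacobsen}, and mixing least squares predictors of different orders is
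due to Singer and Feder~\cite{singerfeder}. Our clipping radius is updated differently so
that it tolerates outliers. A cost of order $\log T$ per parameter is classical for Gaussian
ARMA processes~\cite{rissanen} and for autoregression on bounded sequences~\cite{skf}. The
proof of Theorem~\ref{thm:lower} uses the change-of-measure idea of~\cite{rissanen}, in a
form that is uniform in $n$.

\emph{Rational Bases and Adaptive Filters.} Repeating approximate poles to speed up a basis
expansion is a known device in system identification~\cite{heuberger}. Our hint is a
set-membership estimate, related to consistent model chasing in robust control~\cite{ho}. Its
analysis commutes a learned filter with an unknown ideal one, an idea used for denoising by
Juditsky and Nemirovski~\cite{juditsky}. The ideal filter is a notch filter of the form
used in~\cite{nehorai}. It takes the place of the annihilating polynomials
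of~\cite{tsiamis,pz}.

\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:alg} presents MP-POLS and its
regret for general hints. Section~\ref{sec:hint} constructs the model-free hint,
Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes.
Proofs not given in the text are in the appendix.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius
norm, $(a)_+=\max\{a,0\}$, and $\e_k$ for the $k$th standard basis vector. Logarithms are
natural and $T\ge2$. A \emph{filter} is a power series $F=\sum_{k\ge0}F_k\zeta^k$ with scalar
or matrix coefficients. It acts on sequences by $(Fy)_t=\sum_kF_ky_{t-k}$, where all
sequences vanish at negative times and $y_0=v_0=0$. Products of filters correspond to
composition, and scalar filters commute with all filters. The norm
$\|F\|_1=\sum_k\|F_k\|$ is submultiplicative. Finally, $[F]_T=\sum_{k\le T}F_k\zeta^k$.

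\section{Problem Formulation}\label{sec:setup}

Our assumptions and benchmark are those of~\cite{pz}.

\begin{assumption}[Marginally Stable System]\label{ass:main}
The pair $(A,C)$ is observable and $\rho(A)\le1$. There is a Jordan decomposition
$A=SJS^{-1}$ whose blocks have size at most $r$, and we put $\kappa_A=\|S\|\|S^{-1}\|$. The
system starts at $x_0=0$, and $\|w_t\|\le C_w$ and $\|v_t\|\le C_v$ at all times.
\end{assumption}

\paragraph{Interaction Protocol.}
In round $t=1,\dots,T$ the learner announces $\hat y_t$, having seen $y_1,\dots,y_{t-1}$. It
then sees $y_t$ and pays $\|\hat y_t-y_t\|^2$. The disturbances may depend on the learner's
predictions, since all our upper bounds hold for each trajectory separately.

\paragraph{The Luenberger Benchmark.}
The observer with gain $L\in\R^{n\times p}$ runs $\hat x_{t+1}=A_L\hat x_t+Ly_t$ from
$\hat x_0=0$, where $A_L=A-LC$. Its prediction $C\hat x_t$ equals $(G_Ly)_t$ for the filter
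\[
G_L=\zeta C(I-\zeta A_L)^{-1}L=\sum_{k\ge1}CA_L^{k-1}L\,\zeta^k .
\]

\begin{definition}[Comparator Class and Regret]
For $\kappa\ge1$ and $\gamma\in(0,1]$, the class $\cL_{\kappa,\gamma}$ consists of the gains
with $\|L\|\le\kappa$ and $A_L=PQP^{-1}$ for some $P,Q$ with $\|Q\|\le1-\gamma$ and
$\|P\|\|P^{-1}\|\le\kappa$. The regret against $L$ is
\[
\Reg_T(L)=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\sum_{t=1}^T\|(G_Ly)_t-y_t\|^2 .
\]
\end{definition}

Throughout we use the constants
\begin{gather*}
C_y=\|C\|\kappa_AC_w+C_v,\qquad
\Cp=\gamma^{-1}\|C\|\kappa(C_w+\kappa C_v)+C_v,\qquad
g=\gamma^{-1}\|C\|\kappa^2,\\
H=\lceil\gamma^{-1}(r+1)\log T\rceil,\qquad
\ell_T=\log\bigl(4\gamma^{-1}(1+C_y)T^{r+1}\bigr).
\end{gather*}
The following bounds are from~\cite[Lemmas~1--3]{pz}; Appendix~\ref{app:setup} recalls the
argument.

\begin{lemma}[Basic Estimates]\label{lem:basic}
Under Assumption~\ref{ass:main}, for $L\in\cL_{\kappa,\gamma}$ and $t,k\ge1$:
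(i)~$\|y_t\|\le C_y(1+t)^r$; (ii)~$\|y_t-(G_Ly)_t\|\le\Cp$;
(iii)~$\|CA_L^{k-1}L\|\le g\gamma(1-\gamma)^{k-1}$, and hence $\|G_L\|_1\le g$.
\end{lemma}

\section{Multi-Pole Predictive Online Least Squares}\label{sec:alg}

In this section the hints $\tilde y_t$, available before round $t$, are arbitrary. We write
$\Delta_t=y_t-\tilde y_t$ and measure their quality by two numbers.

\begin{definition}[Hint Accuracy]
For $R,W\ge0$, the hints are \emph{$(R,W)$-accurate} if
$\sum_{t=1}^T(\|\Delta_t\|-R)_+^2\le W$.
\end{definition}

All hints are $(\Delta_{\max},0)$-accurate. The learner will not need to know $R$ or $W$.

\subsection{Least Squares over a Space of Filters}

Given features $z_t\in\R^d$, let $\Gamma_t=I+\sum_{s\le t}z_sz_s^\tr$ and
$h_t=z_t^\tr\Gamma_t^{-1}z_t\in[0,1)$. Let
$M_t=(\sum_{s\le t}y_sz_s^\tr)\Gamma_t^{-1}$ be the ridge estimate. With unit
regularization, the POLS prediction of~\cite{pz} is
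\begin{equation}\label{eq:pols}
\hat y_t^{\mathrm{pols}}=(1-h_t)M_{t-1}z_t+h_t\tilde y_t .
\end{equation}
The next lemma is a small extension of~\cite[Thm.~1]{pz}, proved in
Appendix~\ref{app:pols}.

\begin{lemma}[POLS with Accurate Hints]\label{lem:pols}
If the hints are $(R,W)$-accurate, then for every $M\in\R^{p\times d}$,
\[
\sum_{t=1}^T\bigl(\|\hat y_t^{\mathrm{pols}}-y_t\|^2-\|Mz_t-y_t\|^2\bigr)
\le\|M\|_F^2+2R^2d\log\Bigl(1+\sum_{t=1}^T\|z_t\|^2\Bigr)+2W .
\]
\end{lemma}

A \emph{filter space} is a nonzero subspace $V$ of
$\operatorname{span}_\R\{\zeta,\dots,\zeta^T\}$, which we identify with Euclidean $\R^T$.
Choose an orthonormal basis $\phi_1,\dots,\phi_{\dim V}$ of $V$, and stack the vectors
$(\phi_jy)_t$ into a feature $z_t^V\in\R^{p\dim V}$. We write $\hat y_t^V$ for the
prediction~\eqref{eq:pols} with these features. FM-POLS corresponds to the \emph{delay
space} $\mathcal D_h=\operatorname{span}\{\zeta,\dots,\zeta^h\}$.

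We say that $V$ \emph{resolves} $L$ if some $p\times p$ filter $F$ with entries in $V$
satisfies
\begin{equation}\label{eq:resolve}
\|F-[G_L]_T\|_1\le g\,T^{-(r+1)} .
\end{equation}
By Lemma~\ref{lem:basic}(iii), $\mathcal D_{\min\{H,T\}}$ resolves every
$L\in\cL_{\kappa,\gamma}$. Its dimension is the source of the second logarithm
in~\cite{pz}.

\subsection{Approximation by Repeated Poles}

We use many small spaces in place of one large space, because regret is linear in the
dimension but only logarithmic in the number of spaces. For positive integers $d,K,k$, let
$\cB(d,K,k)$ be the collection of spaces
\[
\operatorname{span}\bigl\{[\zeta^j/a(\zeta)^k]_T:1\le j\le dk\bigr\},
\qquad a(\zeta)=\prod_{i=1}^d(1-\mu_i\zeta).
\]
Here $\{\mu_1,\dots,\mu_d\}$ ranges over the conjugation-invariant multisets of points of the
grid $K^{-1}(\mathbb Z+\mathrm i\mathbb Z)$ that lie in the open unit disk.

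\begin{lemma}[Repeated-Pole Approximation]\label{lem:cover}
The collection $\cB(d,K,k)$ has at most $(4K)^d$ members. If $L\in\cL_{\kappa,\gamma}$ and
$\delta:=3n/(\gamma K)\le1$, then there are $V\in\cB(n,K,k)$ and a filter $F$ with entries in
$V$ such that $\|F-[G_L]_T\|_1\le g\delta^k$.
\end{lemma}

The proof is in Appendix~\ref{app:cover}. The number of spaces does not depend on $k$, while
the error decays geometrically in $k$. Repetition can therefore compensate for a coarse
grid. We use two collections of spaces, which we call \emph{banks}.

\paragraph{The Tuned Bank.}
Given $n,r,\gamma,T$, take $\cB(n,\lceil3nT^{r+1}/\gamma\rceil,1)$ if $n<H$, and the single
space $\mathcal D_{\min\{H,T\}}$ otherwise. For this bank put
\[
m=\min\{n,H\}.
\]

\paragraph{The Universal Bank.}
Given only $T$, take $\mathcal D_1,\dots,\mathcal D_T$ together with the members of
$\cB(d,\lfloor T^{1/d}/4\rfloor,k)$ for all $d,k$ with $dk\le T$ and $4^d\le T$. There are at
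most $T+T^3\le2T^3$ spaces. For this bank put
\[
m=\min\{\bar n,H\},\qquad
\bar n=2n(r+1)\max\bigl\{n,\lceil\gamma^{-1}\log(24n/\gamma)\rceil\bigr\}.
\]
This $m$ is used only in the analysis.

\begin{lemma}[Size and Resolution of the Banks]\label{lem:banks}
Either bank $\cB$ satisfies $\log|\cB|\le2m\ell_T$, and every $L\in\cL_{\kappa,\gamma}$ is
resolved by a member of $\cB$ of dimension at most $m$.
\end{lemma}

The proof is in Appendix~\ref{app:banks}.

\subsection{From Hint Accuracy to Luenberger Regret}

Algorithm~\ref{alg:mp} runs POLS on every space in the bank, clips the predictions to a ball
around the hint, and averages them with exponential weights. The squared radius responds to
a large residual only at rate $1/(1+\log|\cB|)$. As a result, the cost of outliers is not
multiplied by $\log|\cB|$.

\begin{algorithm}[t]
\caption{MP-POLS: Multi-Pole Predictive Online Least Squares}\label{alg:mp}
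\begin{algorithmic}[1]
\Require Horizon $T$, bank $\cB$.
\State \textbf{Initialize:} $\Lambda=1+\log|\cB|$, $R_1=0$, and $E_{0,V}=0$ for $V\in\cB$.
\For{$t=1,\dots,T$}
\State \textbf{Receive} $\tilde y_t$ and compute $\hat y_t^V$ for each $V\in\cB$
by~\eqref{eq:pols}.
\State \textbf{Clip:} let $\Pi_t$ be the projection onto the ball with center $\tilde y_t$
and radius $2R_t$.
\State \textbf{Weight:} $\pi_{t,V}\propto\exp(-E_{t-1,V}/(32R_t^2))$, or uniformly if $R_t=0$.
\State \textbf{Predict} $\hat y_t=\sum_V\pi_{t,V}\,\Pi_t\hat y_t^V$ and observe $y_t$.
\State \textbf{Update:} $E_{t,V}=E_{t-1,V}+\|\Pi_t\hat y_t^V-\Pi_ty_t\|^2$ and
$R_{t+1}^2=R_t^2+\Lambda^{-1}(\|\Delta_t\|-R_t)_+^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Outlier-Tolerant Aggregation]\label{lem:agg}
If the hints are $(R,W)$-accurate, then for every $V\in\cB$,
\[
\sum_{t=1}^T\bigl(\|\hat y_t-y_t\|^2-\|\hat y_t^V-y_t\|^2\bigr)\le35(3+\log|\cB|)R^2+70W .
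\]
\end{lemma}

\begin{theorem}[Single-Logarithm Luenberger Regret of MP-POLS]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and run MP-POLS with either bank and any
$(R,W)$-accurate hints. Then for every $L\in\cL_{\kappa,\gamma}$,
\[
\Reg_T(L)\le112\,R^2\,p\,m\,\ell_T+72\,W+C_0,
\qquad C_0:=4pg^2+g^2C_y^2+2gC_y\Cp .
\]
Here $m\le n$ for the tuned bank and $m\le\bar n$ for the universal bank. In particular, the
regret is $O(\log T)$ whenever $R$ and $W$ do not grow with $T$.
\end{theorem}

The proofs are in Appendices~\ref{app:agg} and~\ref{app:main}.

\begin{remark}[Comparison with Prior Work]
The leading term of~\cite[Thm.~2]{pz} has order $\Delta_{\max}^2\,pH\,r\log T$. With
$(R,W)=(\Delta_{\max},0)$, Theorem~\ref{thm:main} replaces $H$ by $\min\{n,H\}$ or
$\min\{\bar n,H\}$. It therefore saves a factor of order $\log T$ for every hint constructed
in~\cite{pz}. For a known system, any observer in $\cL_{\kappa,\gamma}$ supplies
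$(\Cp,0)$-accurate hints.
\end{remark}

\section{Design of Model-Free Hints}\label{sec:hint}

The obstacle identified in~\cite{pz} is that no fixed polynomial filter cancels all
frequencies on the unit circle. We let the filter depend on the data. No eigenvalue is
estimated, and no excitation of the system is needed.

\subsection{The Minimum-Norm Consistent Filter}

Consider pairs $\theta=(F,b)$, where $F=\sum_{k=1}^TF_k\zeta^k$ is a real $p\times p$ filter
and $b\in\R$. Equip them with the Hilbert norm
$\|\theta\|_*^2=b^2+\sum_kk^2\|F_k\|_F^2$. The pairs consistent with the data before round
$t$ form the nonempty closed convex set
\[
\mathcal K_t=\bigl\{(F,b):\ \|y_s-(Fy)_s\|\le b\ \text{ for all }1\le s<t\bigr\}.
\]
The \emph{minimum-norm hint} is
\begin{equation}\label{eq:hint}
\tilde y_t=(F^{(t)}y)_t,\qquad
\theta_t=(F^{(t)},b_t)=\operatorname*{arg\,min}_{\theta\in\mathcal K_t}\|\theta\|_* .
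\end{equation}
Its analysis involves the constants
\begin{gather*}
B=\bigl(\Cp^2+pg^2\gamma^{-2}\bigr)^{1/2},\qquad
\nu=\bigl\lceil p+\gamma^{-1}\bigl(3+p\log(1+\kappa^2\|C\|)\bigr)\bigr\rceil,\\
R_\star=2e(\nu+1)B .
\end{gather*}
None of them depends on $n$, $r$, $\kappa_A$ or $T$.

\begin{theorem}[Accuracy of the Minimum-Norm Hint]\label{thm:hint}
Let Assumption~\ref{ass:main} hold and let $\cL_{\kappa,\gamma}$ be nonempty. Then the
hints~\eqref{eq:hint} are $(R_\star,W_\star)$-accurate, with
$W_\star=2R_\star^2C_y^2(\nu+1)^{2r}$.
\end{theorem}

The proof needs a scalar filter of small norm that turns $y$ into a bounded sequence. This
filter depends on $A$, but the algorithm never uses it.

\begin{lemma}[Dimension-Free Annihilating Filter]\label{lem:notch}
Under the hypotheses of Theorem~\ref{thm:hint}, there is a real scalar filter $q$ with
\[
q_0=1,\qquad\|q\|_1\le e(\nu+1),\qquad
\sup_t\|(qy)_t\|\le\beta:=2eC_y(\nu+1)^{r+1}.
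\]
\end{lemma}

Appendix~\ref{app:hint} proves this in two steps. The existence of a strongly stable
observer forces $A$ to have fewer than $\nu$ eigenvalues near the unit circle. A narrow notch
at each of them removes it and increases the gain by a factor of at most $1+1/\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:hint}]
\emph{The filters move little in total.} Fix $L\in\cL_{\kappa,\gamma}$. By
Lemma~\ref{lem:basic}(ii), the pair $([G_L]_T,\Cp)$ lies in $\mathcal K_t$ for all
$t\le T+1$. By Lemma~\ref{lem:basic}(iii), $\sum_kk\|CA_L^{k-1}L\|\le g/\gamma$, so this pair
has norm at most $B$. Hence $b_t\le\|\theta_t\|_*\le B$ for $t\le T+1$. Since
$\theta_{t+1}\in\mathcal K_{t+1}\subseteq\mathcal K_t$, optimality of $\theta_t$ gives
$\langle\theta_t,\theta_{t+1}-\theta_t\rangle_*\ge0$. Thus
$\|\theta_{t+1}-\theta_t\|_*^2\le\|\theta_{t+1}\|_*^2-\|\theta_t\|_*^2$. Put
$D^{(t)}=F^{(t+1)}-F^{(t)}$. By Cauchy--Schwarz and $\sum_kk^{-2}\le2$,
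\begin{equation}\label{eq:movement}
\sum_{t=1}^T\|D^{(t)}\|_1^2\le2\sum_{t=1}^T\|\theta_{t+1}-\theta_t\|_*^2\le2B^2 .
\end{equation}

\emph{A large residual forces a large move.} Fix $t\le T$ and apply the single filter
$D^{(t)}$ to the whole trajectory, obtaining $u=D^{(t)}y$. Both $\theta_t$ and
$\theta_{t+1}$ lie in $\mathcal K_t$, so $\|u_s\|\le b_t+b_{t+1}\le2B$ for all $s<t$. Since
$q$ is scalar, $qu=D^{(t)}(qy)$. Evaluating at time $t$ and using $q_0=1$ gives
\[
u_t=\bigl(D^{(t)}(qy)\bigr)_t-\sum_{k\ge1}q_ku_{t-k},
\qquad\text{so}\qquad
\|u_t\|\le\beta\|D^{(t)}\|_1+2B(\|q\|_1-1).
\]
Now $\Delta_t=\bigl(y_t-(F^{(t+1)}y)_t\bigr)+u_t$, and the first term has norm at most
$b_{t+1}\le B$. Therefore
\[
\|\Delta_t\|\le2B\|q\|_1+\beta\|D^{(t)}\|_1 .
\]
By~\eqref{eq:movement}, the hints are $(2B\|q\|_1,\,2\beta^2B^2)$-accurate. Finally,
$2B\|q\|_1\le R_\star$ and $2\beta^2B^2=W_\star$.
\end{proof}

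\subsection{Logarithmic Regret for Every Spectrum}

Substituting Theorem~\ref{thm:hint} into Theorem~\ref{thm:main} gives the model-free
guarantee.

\begin{corollary}[Logarithmic Regret for Unknown Systems]\label{cor:free}
Let Assumption~\ref{ass:main} hold, and run MP-POLS with either bank and the
hints~\eqref{eq:hint}. Then for every $L\in\cL_{\kappa,\gamma}$,
\[
\Reg_T(L)\le112\,R_\star^2\,p\,m\,\ell_T+144\,R_\star^2C_y^2(\nu+1)^{2r}+C_0 .
\]
The last two terms do not depend on $n$ or $T$, and $R_\star$ is at most a polynomial in
$p,\|C\|,\kappa,\gamma^{-1},C_w,C_v$. With the universal bank the only input is $T$, and the
bound holds for all $(\kappa,\gamma)$ simultaneously.
\end{corollary}

\begin{remark}[Computation]
With the universal bank, a round consists of at most $2T^3$ least squares updates in
dimension at most $pT$, and one second-order cone program~\eqref{eq:hint} with $p^2T+1$
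unknowns. The exponents do not depend on the system. It suffices to solve~\eqref{eq:hint}
well enough to compute $\tilde y_t$ within distance $1$, which replaces $R_\star$ by
$R_\star+1$. These errors do not accumulate, because $\theta_t$ depends only on the data.
The tuned bank can have up to $(4T^{r+1}/\gamma)^{2n}$ members, so it is polynomial in $T$
only for fixed $n$ and $r$.
\end{remark}

\begin{remark}[Scalar Outputs and Observed States]
If $p=1$, the proof of Theorem~\ref{thm:hint} also applies with $q=1-G_L$ and $\beta=\Cp$.
The whole regret bound is then polynomial in $r$. If $y_t=x_t$, the gain $L=A$ belongs to
$\cL_{\max\{1,\|A\|\},1}$. Corollary~\ref{cor:free} then gives $O(\log T)$ regret against
the prediction $Ax_{t-1}$ without knowledge of $A$, compared with
$\tilde O(T^{(2r+1)/(2r+2)})$ in~\cite{ghai}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section the learner may be randomized, and regret is averaged over its internal
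randomness. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound for Known Systems]\label{thm:lower}
There are absolute constants $c,T_0>0$ with the following property. For every $n\ge1$ there
is a pair $(A,C)$ of state dimension $n$ satisfying Assumption~\ref{ass:main} with
$p=r=\kappa_A=\|C\|=1$ such that, for every $T\ge T_0$ and every learner, some disturbances
with $w_t=0$ and $|v_t|\le1$ and some $L\in\cL_{1,1/2}$ give
\[
\Reg_T(L)\ge c\min\{n,\log T\}\log T .
\]
\end{theorem}

Consider all problems of state dimension $n$ in which
$p,r,\kappa_A,\|C\|,\kappa,\gamma^{-1},C_w,C_v$ are at most a fixed constant $c_1\ge2$. By
Corollary~\ref{cor:free} and Theorem~\ref{thm:lower}, the minimax regret over this class is
\[
\Theta\bigl(\min\{n,\log T\}\log T\bigr)\qquad(n\ge1,\ T\ge T_0),
\]
whether or not $(A,C)$ is known, with implied constants depending only on $c_1$.

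Ignorance of the model does have a cost in terms of $r$. The next result shows that the
additive term in Corollary~\ref{cor:free} cannot be made polynomial in all parameters.

\begin{proposition}[Exponential Additive Cost]\label{prop:exp}
For every $r\ge2$ there are two systems $(A,C_+)$ and $(A,C_-)$ satisfying
Assumption~\ref{ass:main} with $n=8r$, $p=8r+1$, $\kappa_A=1$, $\|C_\pm\|\le\sqrt{1+r}$,
$C_w=2$ and $C_v=0$, with the following property. For $T\ge r$, any learner that is not told
which system it faces can be made to suffer regret at least $2^{r-1}-4$ against
$\cL_{2,1}$.
\end{proposition}

The spectral condition cannot be relaxed either.

\begin{proposition}[Linear Regret beyond Marginal Stability]\label{prop:unstable}
For every $\varepsilon>0$ there are $n,\kappa$ and a bounded family of observable systems of
state dimension $n$, with $\rho(A)\le1+\varepsilon$, $p=C_w=1$ and $C_v=0$, on which any
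learner that is not told $A$ has worst-case regret at least $\frac34\lfloor T/n\rfloor-2$
against $\cL_{\kappa,1/2}$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

We determined the order in $n$ and $T$ of the minimax Luenberger regret for marginally
stable systems under adversarial noise, and showed that attaining it requires neither the
system matrices nor a condition on the angles of the eigenvalues. Several questions remain.
Our polynomial-time algorithm has $n^2$ in place of $n$, and we do not know whether this is
necessary. It is also far more expensive per round than FM-POLS, so a recursive method with
the same guarantee would be of practical interest. Finally, we have not determined the
optimal dependence on $p$, $\kappa$ and $\gamma$.

\begin{thebibliography}{99}\small

\bibitem{pz} C.-F. Pai and Y. Zheng. Online nonstochastic prediction: Logarithmic regret via
predictive online least squares. arXiv:2605.04364, 2026.

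\bibitem{ghai} U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang. No-regret prediction in
marginally stable systems. In \emph{Conference on Learning Theory}, 2020. Numbering as in
arXiv:2002.02064v3.

\bibitem{tsiamis} A. Tsiamis and G. J. Pappas. Online learning of the Kalman filter with
logarithmic regret. \emph{IEEE Transactions on Automatic Control}, 68(5), 2023.

\bibitem{marsden} A. Marsden and E. Hazan. The power of second order methods for sequence
preconditioning. arXiv:2605.08390, 2026.

\bibitem{ranmilo} Y. Ran-Milo, A. Assos, and E. Hazan. A memory efficient unified algorithm
for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

\bibitem{vovk} V. Vovk. Competitive on-line statistics. \emph{International Statistical
Review}, 69(2), 2001.

\bibitem{azoury} K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density
estimation with the exponential family of distributions. \emph{Machine Learning}, 43(3), 2001.

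\bibitem{jacobsen} A. Jacobsen and A. Cutkosky. Online linear regression in dynamic
environments via discounting. In \emph{International Conference on Machine Learning}, 2024.

\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{gerchinovitz} S. Gerchinovitz. Sparsity regret bounds for individual sequences in
online linear regression. \emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem{singerfeder} A. C. Singer and M. Feder. Universal linear prediction by model order
weighting. \emph{IEEE Transactions on Signal Processing}, 47(10), 1999.

\bibitem{rissanen} J. Rissanen. Universal coding, information, prediction, and estimation.
\emph{IEEE Transactions on Information Theory}, 30(4), 1984.

\bibitem{skf} A. C. Singer, S. S. Kozat, and M. Feder. Universal linear least squares
prediction: Upper and lower bounds. \emph{IEEE Transactions on Information Theory}, 48(8),
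2002.

\bibitem{heuberger} P. S. C. Heuberger, P. M. J. Van den Hof, and O. H. Bosgra. A generalized
orthonormal basis for linear dynamical systems. \emph{IEEE Transactions on Automatic
Control}, 40(3), 1995.

\bibitem{ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue. Online robust control of nonlinear
systems with large uncertainty. arXiv:2103.11055, 2021.

\bibitem{juditsky} A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with
unknown local structure, I: Oracle inequalities. arXiv:0809.0814, 2008.

\bibitem{nehorai} A. Nehorai. A minimal parameter adaptive notch filter with constrained
poles and zeros. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing},
33(4), 1985.

\bibitem{hj} R. A. Horn and C. R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge
University Press, 1991.

\end{thebibliography}

\appendix

\section{Omitted Details for Section~\ref{sec:setup}}\label{app:setup}

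\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Expanding each Jordan block gives
$\|A^k\|\le\kappa_A\sum_{j<r}\binom kj\le\kappa_A(1+k)^{r-1}$. Together with
$x_t=\sum_{k<t}A^kw_{t-1-k}$, this proves (i). Next,
$\|A_L^k\|\le\kappa(1-\gamma)^k$, which proves (iii). For (ii), unroll
$x_{t+1}-\hat x_{t+1}=A_L(x_t-\hat x_t)+w_t-Lv_t$ to get
$\|x_t-\hat x_t\|\le\gamma^{-1}\kappa(C_w+\kappa C_v)$, and use
$y_t-(G_Ly)_t=C(x_t-\hat x_t)+v_t$.
\end{proof}

\section{Omitted Details for Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:pols} (POLS with Accurate Hints)}\label{app:pols}

\begin{proof}
Let $\Psi_t=\min_M\{\|M\|_F^2+\sum_{s\le t}\|Mz_s-y_s\|^2\}$, which is attained at $M_t$, and
let $\xi_t=y_t-M_{t-1}z_t$. Writing $M=M_{t-1}+X$, we have
\[
\Psi_t-\Psi_{t-1}
=\min_X\bigl\{\operatorname{tr}(X\Gamma_{t-1}X^\tr)+\|Xz_t-\xi_t\|^2\bigr\}
=\frac{\|\xi_t\|^2}{1+z_t^\tr\Gamma_{t-1}^{-1}z_t}=(1-h_t)\|\xi_t\|^2 .
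\]
By~\eqref{eq:pols} and convexity,
$\|\hat y_t^{\mathrm{pols}}-y_t\|^2\le(1-h_t)\|\xi_t\|^2+h_t\|\Delta_t\|^2$. The total loss
is therefore at most $\Psi_T+\sum_th_t\|\Delta_t\|^2$. Since
$\|\Delta_t\|^2\le2R^2+2(\|\Delta_t\|-R)_+^2$ and $h_t\le1$, the last sum is at most
$2R^2\sum_th_t+2W$. Finally, $h_t\le-\log(1-h_t)=\log(\det\Gamma_t/\det\Gamma_{t-1})$, so
$\sum_th_t\le\log\det\Gamma_T\le d\log(1+\sum_t\|z_t\|^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover} (Repeated-Pole Approximation)}\label{app:cover}

\begin{proof}
\textbf{Counting.} There are $\lfloor d/2\rfloor+1\le2^d$ choices for the number of nonreal
conjugate pairs. Given this number, the multiset is specified by $d$ real coordinates, each
with fewer than $2K$ possible values.

\textbf{Rounding the poles.} The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_L$ have
modulus at most $1-\gamma$. Obtain $\mu_i$ by rounding the real and imaginary parts of
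$\lambda_i$ toward zero to multiples of $1/K$. This preserves invariance under conjugation,
and gives $|\mu_i|\le1-\gamma$ and $|\mu_i-\lambda_i|\le\sqrt2/K$. Let
$a=\prod_i(1-\mu_i\zeta)$ and $\chi=\det(I-\zeta A_L)=\prod_i(1-\lambda_i\zeta)$. Then
\[
\frac\chi a=\prod_{i=1}^n\Bigl(1+\frac{(\mu_i-\lambda_i)\zeta}{1-\mu_i\zeta}\Bigr),
\qquad
\Bigl\|\frac{(\mu_i-\lambda_i)\zeta}{1-\mu_i\zeta}\Bigr\|_1
\le\frac{\sqrt2}{\gamma K}\le\frac{\delta}{2n}.
\]
Hence $\eta:=1-\chi/a$ satisfies $\|\eta\|_1\le e^{\delta/2}-1\le\delta$.

\textbf{Repeating the poles.} Write $G_L=U/\chi$, where
$U=\zeta C\operatorname{adj}(I-\zeta A_L)L$ is a matrix polynomial of degree at most $n$
with $U(0)=0$. Then
\[
G_L(1-\eta^k)=\frac Ua\sum_{j=0}^{k-1}\eta^j
=\frac{U\sum_{j=0}^{k-1}(a-\chi)^ja^{k-1-j}}{a^k}.
\]
The numerator is real, has degree at most $nk$, and vanishes at $0$. So the entries of
$F=[G_L(1-\eta^k)]_T$ lie in the member of $\cB(n,K,k)$ defined by $a$. Moreover,
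$\|F-[G_L]_T\|_1\le\|G_L\|_1\|\eta\|_1^k\le g\delta^k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:banks} (Size and Resolution of the Banks)}
\label{app:banks}

\begin{proof}
The space $\mathcal D_{\min\{H,T\}}$ resolves $L$. Indeed, the error of truncating
$[G_L]_T$ is zero if $H\ge T$, and otherwise is at most
$g(1-\gamma)^H\le gT^{-(r+1)}$.

\textbf{Tuned bank.} The preceding observation settles the case $n\ge H$. If $n<H$, apply
Lemma~\ref{lem:cover} with $k=1$ and $K=\lceil3nT^{r+1}/\gamma\rceil$. Then
$\delta\le T^{-(r+1)}$, so a member of dimension at most $n$ resolves $L$. Also
$n\le\gamma^{-1}(r+1)\log T\le T^{r+1}/\gamma$, and hence
$4K\le16nT^{r+1}/\gamma\le(4T^{r+1}/\gamma)^2$. This gives $\log|\cB|\le2n\ell_T$.

\textbf{Universal bank.} We have $\log|\cB|\le\log(2T^3)\le2\ell_T$. If
$\min\{H,T\}\le\bar n$, then $\mathcal D_{\min\{H,T\}}$ has dimension at most $m$ and we are
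done. Otherwise $T>\bar n$ and $H>\bar n$. As $\bar n$ is an integer, the second inequality
gives $\gamma^{-1}(r+1)\log T>\bar n$, so $T^{1/(2n)}\ge24n/\gamma$. Hence
$K=\lfloor T^{1/n}/4\rfloor\ge T^{1/n}/8\ge1$ and
\[
\delta=\frac{3n}{\gamma K}\le\frac{24n}{\gamma}\,T^{-1/n}\le T^{-1/(2n)} .
\]
Take $k=2n(r+1)$. Then $nk\le\bar n<T$, so the bank contains $\cB(n,K,k)$. Since
$\delta^k\le T^{-(r+1)}$, Lemma~\ref{lem:cover} gives a resolving space of dimension at most
$nk\le\bar n=m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:agg} (Outlier-Tolerant Aggregation)}\label{app:agg}

\begin{proof}
\textbf{Regret on the clipped targets.} Let $\tau_t=32R_t^2$, which is nondecreasing in $t$.
For $\tau\ge0$ define
\[
\Phi_t(\tau)=\min_\pi\Bigl\{\sum_V\pi_VE_{t,V}+\tau\,\KL(\pi\,\|\,\mathrm{uniform})\Bigr\},
\]
where $\pi$ ranges over distributions on $\cB$. This is nondecreasing in $\tau$, and for
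$\tau>0$ it equals $-\tau\log(|\cB|^{-1}\sum_Ve^{-E_{t,V}/\tau})$.

Suppose $R_t>0$. The function $u\mapsto\exp(-\|u-\Pi_ty_t\|^2/\tau_t)$ is concave on the set
$\|u-\Pi_ty_t\|^2\le\tau_t/2=(4R_t)^2$, which contains the clipping ball. Jensen's
inequality gives
\[
\|\hat y_t-\Pi_ty_t\|^2\le\Phi_t(\tau_t)-\Phi_{t-1}(\tau_t)
\le\Phi_t(\tau_{t+1})-\Phi_{t-1}(\tau_t).
\]
This also holds if $R_t=0$, since all clipped losses then vanish. Sum over $t$, and use
$\Phi_0=0$ and the fact that $\Pi_t$ is nonexpansive:
\begin{equation}\label{eq:clipped}
\sum_t\|\hat y_t-\Pi_ty_t\|^2\le E_{T,V}+\tau_{T+1}\log|\cB|
\le\sum_t\|\hat y_t^V-y_t\|^2+32\Lambda R_{T+1}^2 .
\end{equation}

\textbf{Cost of clipping.} Let $\alpha=\|y_t-\Pi_ty_t\|=(\|\Delta_t\|-2R_t)_+$. Since
$\|\hat y_t-\Pi_ty_t\|\le4R_t$,
\[
\|\hat y_t-y_t\|^2-\|\hat y_t-\Pi_ty_t\|^2\le8R_t\alpha+\alpha^2
\le3(\|\Delta_t\|-R_t)_+^2=3\Lambda(R_{t+1}^2-R_t^2).
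\]
The second inequality is trivial for $\alpha=0$. For $\alpha>0$ its right side is
$3(R_t+\alpha)^2$, and it reduces to $3R_t^2-2R_t\alpha+2\alpha^2\ge0$. Summing and
adding~\eqref{eq:clipped} shows that the regret against $V$ is at most
$35\Lambda R_{T+1}^2$.

\textbf{The final radius.} We claim that $\Lambda R_{T+1}^2\le(\Lambda+2)R^2+2W$, which
proves the lemma. This is clear if $R_{T+1}\le R$. Otherwise let $s\le T$ be the last index
with $R_s\le R$. Then
\[
\Lambda R_{T+1}^2\le\Lambda R^2+\|\Delta_s\|^2+\sum_{t>s}(\|\Delta_t\|-R)_+^2,
\]
and the claim follows from $\|\Delta_s\|^2\le2R^2+2(\|\Delta_s\|-R)_+^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Single-Logarithm Luenberger Regret)}
\label{app:main}

\begin{proof}
Fix $L$. By Lemma~\ref{lem:banks}, choose $V\in\cB$ with $\dim V\le m$ and a filter $F$ with
entries in $V$ satisfying~\eqref{eq:resolve}. Note that $\|F\|_1\le2g$, and that
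$\|y_s\|\le C_yT^r$ for $s<T$.

\textbf{Aggregation.} Since $\ell_T\ge\log16$, we have $105\le38\ell_T$. By
Lemmas~\ref{lem:banks} and~\ref{lem:agg}, the loss of MP-POLS exceeds that of $\hat y^V$ by
at most $108R^2m\ell_T+70W$.

\textbf{Regression.} Expand $F=\sum_jM^{(j)}\phi_j$ in the orthonormal basis of $V$, and let
$M=[M^{(1)},M^{(2)},\dots]$. Then $Mz_t^V=(Fy)_t$ and
$\|M\|_F^2=\sum_k\|F_k\|_F^2\le4pg^2$. Bessel's inequality, applied to each output
coordinate, gives $\|z_t^V\|^2\le\sum_{s<t}\|y_s\|^2\le C_y^2T^{2r+1}$. Hence
$\log(1+\sum_t\|z_t^V\|^2)\le2\ell_T$. By Lemma~\ref{lem:pols}, the loss of $\hat y^V$
exceeds that of $Fy$ by at most $4pg^2+4R^2pm\ell_T+2W$.

\textbf{Approximation.} Neither $F$ nor $G_L$ has a constant term, so~\eqref{eq:resolve}
gives $\|(Fy)_t-(G_Ly)_t\|\le gC_y/T$ for $t\le T$. By Lemma~\ref{lem:basic}(ii), the loss
of $Fy$ exceeds that of $G_Ly$ by at most $g^2C_y^2+2gC_y\Cp$.

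Adding the three bounds proves the theorem.
\end{proof}

\section{Omitted Details for Section~\ref{sec:hint}}\label{app:hint}

\subsection{Counting the Slow Modes}

\begin{lemma}[Few Slow Modes]\label{lem:count}
If $\cL_{\kappa,\gamma}$ is nonempty, then fewer than $\nu$ eigenvalues of $A$, counted with
algebraic multiplicity, have modulus greater than $1-2/\nu$.
\end{lemma}

\begin{proof}
Take $L\in\cL_{\kappa,\gamma}$ with $A_L=PQP^{-1}$, and let
$\tilde A=P^{-1}AP=Q+P^{-1}LCP$. The second summand has rank at most $p$ and norm at most
$\kappa^2\|C\|$. So the singular values of $\tilde A$, in decreasing order, satisfy
$\sigma_i\le1+\kappa^2\|C\|$ for $i\le p$ and $\sigma_i\le\|Q\|\le e^{-\gamma}$ for $i>p$.

Weyl's inequality~\cite[Thm.~3.3.2]{hj} says that the product of the $j$ largest eigenvalue
moduli of a square matrix is at most the product of its $j$ largest singular values. If the
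lemma failed, then taking $j=\nu$ would give
\[
(1-2/\nu)^\nu\le(1+\kappa^2\|C\|)^p\,e^{-\gamma(\nu-p)}\le e^{-3},
\]
by the definition of $\nu$. But $\nu\ge4$, so the left side is at least $1/16>e^{-3}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:notch} (Dimension-Free Annihilating Filter)}

\begin{proof}
Let $\Sigma$ be the multiset of eigenvalues of $A$ with modulus greater than $1-2/\nu$. By
Lemma~\ref{lem:count}, $|\Sigma|<\nu$. Put $\varrho=1+1/\nu$ and
\[
q(\zeta)=\prod_{\lambda\in\Sigma}\frac{1-\lambda\zeta}{1-\lambda\zeta/\varrho^2}.
\]
Then $q_0=1$, and $q$ has real coefficients because $\Sigma$ is invariant under conjugation.
If a scalar or matrix function $X$ is analytic in a neighborhood of the disk
$|\zeta|\le\varrho$, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\|X\|_1\le\sum_{k\ge0}\varrho^{-k}\max_{|\zeta|\le\varrho}\|X(\zeta)\|
=(\nu+1)\max_{|\zeta|\le\varrho}\|X(\zeta)\| .
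\end{equation}
From now on let $|\zeta|\le\varrho$.

\textbf{The norm of $q$.} For $\lambda\in\Sigma$, the number $u=\lambda\zeta/\varrho$ has
modulus at most $1$, because $\rho(A)\le1$. The map
$u\mapsto(\varrho^{-1}-u)/(1-\varrho^{-1}u)$ preserves the closed unit disk. Therefore
\begin{equation}\label{eq:factor}
\Bigl|\frac{1-\lambda\zeta}{1-\lambda\zeta/\varrho^2}\Bigr|
=\varrho\Bigl|\frac{\varrho^{-1}-u}{1-\varrho^{-1}u}\Bigr|\le\varrho,
\qquad
\Bigl|\frac{\zeta}{1-\lambda\zeta/\varrho^2}\Bigr|
\le\frac{\varrho}{1-\varrho^{-1}}=\varrho(\nu+1).
\end{equation}
Thus $|q(\zeta)|\le\varrho^\nu\le e$, and~\eqref{eq:cauchy} gives $\|q\|_1\le e(\nu+1)$.

\textbf{The filtered resolvent.} For a Jordan block $J_\lambda=\lambda I+Z$ of size
$s\le r$, with $Z$ the nilpotent shift,
\[
q(\zeta)\,\zeta(I-\zeta J_\lambda)^{-1}
=\sum_{j=1}^sq(\zeta)\Bigl(\frac{\zeta}{1-\lambda\zeta}\Bigr)^jZ^{j-1}.
\]
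We claim that the $j$th scalar coefficient has no pole in the disk and has modulus at most
$e(\nu+1)^j$.

If $\lambda\notin\Sigma$, then $|1-\lambda\zeta|\ge1-(1-2/\nu)(1+1/\nu)\ge1/\nu$. So
$|\zeta/(1-\lambda\zeta)|\le\nu+1$, and the claim follows from $|q|\le e$. If
$\lambda\in\Sigma$, it occurs in $\Sigma$ at least $s\ge j$ times, so $(1-\lambda\zeta)^j$
cancels against $j$ numerators of $q$. What remains is a product of $j$ factors of the second
type in~\eqref{eq:factor} and $|\Sigma|-j$ factors of the first type. Its modulus is at most
$\varrho^{|\Sigma|}(\nu+1)^j\le e(\nu+1)^j$.

Summing over $j$ and conjugating by $S$ shows that $X=q(\zeta)\zeta(I-\zeta A)^{-1}$ has
norm at most $2e\kappa_A(\nu+1)^r$ on the disk. By~\eqref{eq:cauchy},
$\|X\|_1\le2e\kappa_A(\nu+1)^{r+1}$.

\textbf{The filtered output.} From~\eqref{eq:lds} and $x_0=0$ we have
$x=\zeta(I-\zeta A)^{-1}w$, so $qy=CXw+qv$. Hence
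\[
\|(qy)_t\|\le2e(\nu+1)^{r+1}\|C\|\kappa_AC_w+e(\nu+1)C_v\le2eC_y(\nu+1)^{r+1}.\qedhere
\]
\end{proof}

\section{Omitted Details for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound for Known Systems)}

\begin{proof}
\textbf{The system.} Let $C=\e_1^\tr$, and let $A$ be the scaled cyclic shift with
$\e_k^\tr A=\frac14\e_{k+1}^\tr$, indices being taken modulo $n$. Then $A$ is normal, so
$r=\kappa_A=1$. Also $CA^{k-1}=4^{1-k}\e_k^\tr$ for $k\le n$, so $(A,C)$ is observable.
Every sequence in $\{-1,1\}^T$ is a possible output, by taking $w=0$ and $v=y$. Every gain
with $\|L\|\le1/4$ has $\|A_L\|\le1/2$, and therefore $L\in\cL_{1,1/2}$ and
$\|G_L\|_1\le1/2$.

\textbf{A separated family of gains.} Let $d=\min\{n,\lfloor\frac1{40}\log T\rfloor\}$,
which is at least $1$ for large $T$, and let $K=\lceil T^{1/16}\rceil$. Let $\mathcal G$ be
the set of $K^d$ gains whose first $d$ entries lie in $\{j/(4dK):1\le j\le K\}$ and whose
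other entries vanish. All of them have norm at most $1/4$.

The resolvent identity gives $(1-G_L)^{-1}=1+\zeta C(I-\zeta A)^{-1}L$. Hence, for distinct
$L,L'\in\mathcal G$,
\[
D:=G_L-G_{L'}=(1-G_L)(1-G_{L'})\,\zeta C(I-\zeta A)^{-1}(L-L').
\]
Let $k\le d$ be the first entry in which $L$ and $L'$ differ. Then $D_j=0$ for $j<k$, and
\[
|D_k|=4^{1-k}|L_k-L_k'|\ge\frac{4^{-d}}{dK}\ge8^{-d}T^{-1/16}\ge T^{-1/8}.
\]
Here we used $d\le2^{d-1}$, $K\le2T^{1/16}$ and $\frac1{40}\log8\le\frac1{16}$. Also
$\|D\|_1\le1$.

\textbf{The gains can be told apart.} Let $\mathbb P_L$ be the law on $\{-1,1\}^T$ under
which $y_t$ has conditional mean $\mu_t=(G_Ly)_t\in[-\frac12,\frac12]$ given the past. The
variables $\xi_t=y_t-\mu_t$ are martingale differences with
$\frac12\le|\xi_t|\le\frac32$. With $u=Dy$, the cumulative loss of $L'$ minus that of $L$ is
$\sum_{t\le T}(u_t^2+2u_t\xi_t)$.

For $1\le s\le T-k$ we have $u_{s+k}=D_k\xi_s+\eta_s$, where
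$\eta_s=D_k\mu_s+\sum_{j>k}D_jy_{s+k-j}$. This $\eta_s$ is determined by
$y_1,\dots,y_{s-1}$ and satisfies $|\eta_s|\le1$. It follows that
$u_{s+k}^2\ge D_k^2/4+2D_k\eta_s\xi_s$. Put $\eta_s=0$ for $s>T-k$. Since $k\le T/2$, the
loss difference is at least
\[
\frac{T^{3/4}}8+\sum_{s=1}^T2(u_s+D_k\eta_s)\,\xi_s .
\]
The sum is a martingale with increments bounded by $6$. By the Azuma--Hoeffding inequality,
the loss difference is nonpositive with probability at most $\exp(-\sqrt T/4608)$.

Let $\Omega_L$ be the event that $L$ has strictly smaller cumulative loss than every other
gain in $\mathcal G$. These events are disjoint. Since $\log|\mathcal G|\le\log^2T$, a union
bound gives $\mathbb P_L(\Omega_L)\ge1/2$ for all $L\in\mathcal G$, once $T$ exceeds an
absolute constant.

\textbf{Change of measure.} Fix a learner. Let $\bar\mu_t$ be its prediction given
$y_1,\dots,y_{t-1}$, averaged over its internal randomness and then clipped to
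$[-\frac12,\frac12]$. Let $\mathbb Q$ be the law on $\{-1,1\}^T$ with conditional means
$\bar\mu_t$. By disjointness, some $L\in\mathcal G$ has $\mathbb Q(\Omega_L)\le K^{-d}$. The
data processing inequality gives
\[
\KL(\mathbb P_L\|\mathbb Q)
\ge\mathbb P_L(\Omega_L)\log\frac1{\mathbb Q(\Omega_L)}-\log2
\ge\frac{d\log T}{32}-\log2 .
\]
The divergence between two sign variables with means $\mu_t$ and $\bar\mu_t$ is at most
their $\chi^2$ divergence, which is
$(\mu_t-\bar\mu_t)^2/(1-\bar\mu_t^2)\le\frac43(\mu_t-\bar\mu_t)^2$. Draw $y$ from
$\mathbb P_L$ independently of the learner's randomness. By Jensen's inequality and the
chain rule,
\[
\mathbb E\,\Reg_T(L)=\sum_t\mathbb E(\hat y_t-\mu_t)^2
\ge\sum_t\mathbb E(\bar\mu_t-\mu_t)^2
\ge\frac34\Bigl(\frac{d\log T}{32}-\log2\Bigr).
\]
For $T\ge T_0$ this is at least $c\min\{n,\log T\}\log T$. Some fixed sequence $y$ gives at
least this average.
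\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp} (Exponential Additive Cost)}

\begin{proof}
Give $\mathbb C^{4r}$ an orthonormal basis $\e_{\lambda,j}$, with
$\lambda\in\{\pm1,\pm\mathrm i\}$ and $0\le j<r$. Define
$J\e_{\lambda,j}=\lambda\e_{\lambda,j}+\e_{\lambda,j+1}$, where $\e_{\lambda,r}=0$. Let $A$
be $J$ regarded as a real-linear map on $\R^{8r}$. It is unitarily similar to
$J\oplus\bar J$, so $\kappa_A=\rho(A)=1$ and $\|A\|\le2$. Take
$w_0=\sum_\lambda\e_{\lambda,0}$ and set all other disturbances to zero. For $1\le t\le r$,
\[
x_t=\sum_\lambda\sum_{j=0}^{t-1}\binom{t-1}j\lambda^{t-1-j}\e_{\lambda,j}.
\]
For each $r$th root of unity $\omega$, choose $\lambda\in\{\pm1,\pm\mathrm i\}$ within angle
$\pi/4$ of $\omega$. Then $|\sqrt2\omega-\lambda|\le1$. Let $f_\omega$ be the complex-linear
functional that sends $\e_{\lambda,j}$ to $(\sqrt2\omega-\lambda)^j$ for this $\lambda$ and
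vanishes on the other three blocks. Then $\|f_\omega\|\le\sqrt r$, and
$f_\omega(x_t)=(\sqrt2\omega)^{t-1}$ for $1\le t\le r$. Hence
$f=r^{-1}\sum_\omega\omega f_\omega$ satisfies
\[
\|f\|\le\sqrt r,\qquad f(x_t)=0\ \ (1\le t<r),\qquad f(x_r)=2^{(r-1)/2}.
\]
Put $C_\pm x=(x,\pm\operatorname{Re}f(x))$. Both systems are observable. Their outputs agree
before time $r$ and are at distance $2\cdot2^{(r-1)/2}$ at time $r$. On one of them the
learner's expected loss in round $r$ is therefore at least $2^{r-1}$. For both systems the
gain $L=[A,\,0]$ has $A_L=0$, so $L\in\cL_{2,1}$. Its only nonzero loss is $\|y_1\|^2=4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unstable} (Linear Regret beyond Marginal
Stability)}

\begin{proof}
Choose $n$ with $7^{1/n}\le1+\varepsilon$. Let $Z$ be the nilpotent shift with
$(Zx)_i=x_{i+1}$ for $i<n$. For $a\in[3,7]$ take $A=Z+a\e_n\e_1^\tr$ and $C=\e_1^\tr$. This
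pair is observable and $\rho(A)=a^{1/n}$. With $v=0$ and $w_t=\omega_t\e_n$, the outputs
satisfy $y_{t+n}=ay_t+\omega_t$. The gain $L=a\e_n$ has $A_L=Z$ and predicts $ay_{t-n}$. A
diagonal scaling by powers of $2$ shows that $L\in\cL_{\kappa,1/2}$ for
$\kappa=\max\{7,2^{n-1}\}$.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Starting from $u_1=1$ and
$a_0=5$, define
\[
a_j=a_{j-1}+\sigma_j/u_j,\qquad u_{j+1}=a_ju_j=a_{j-1}u_j+\sigma_j .
\]
By induction, $u_j\ge3^{j-1}$ and $|a_j-5|\le3/2$. Let $a=\lim_ja_j$. Set $\omega_0=1$,
$\omega_{jn}=(a_j-a)u_j$ for $j\ge1$, and $\omega_t=0$ otherwise. Then
$|\omega_{jn}|\le\sum_{i>j}u_j/u_i\le1/2$ for $j\ge1$. The outputs are $y_{jn}=u_j$, and
zero at all other times.

Let $N=\lfloor T/n\rfloor$; the claim is trivial if $N=0$. The loss of $L$ is at most
$1+(N-1)/4$. For each $1\le j<N$, the output $u_{j+1}$ is a function of earlier outputs plus
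the fresh sign $\sigma_j$. So the learner's expected loss is at least $N-1$. Its expected
regret is at least $\frac34(N-1)-1\ge\frac34N-2$, and some choice of signs gives at least
this value.
\end{proof}

\end{document}
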